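# An exact diffusion formula for the error of belief propagation on the permanent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ratio of the permanent of a non-negative $N\times N$ matrix to its Belief Propagation (BP) estimate. Loop calculus expresses this ratio as a signed series in the BP beliefs. We show that the series obeys a linear second-order differential equation, built from the inverse Hessian of the free energy and a zeta function. The equation holds for every finite graphical model and every region-based free energy, wherever the Hessian is invertible. Our main result solves it for the permanent. For every non-negative $P$ with positive permanent,
$$\operatorname{Perm}(P)=Z_{BP}\;\mathbb E\big[e^{\Theta}\,2^{\ell}\big],$$
where $\Theta$ is the total lifetime of an explicit branching diffusion of the beliefs and $\ell$ is the number of disjoint loops it leaves behind. We also prove an upper bound. If all beliefs are below one and the simple cycles contribute at most $sN$ to the loop series, with $s\le 1/4$, then $\ln(\operatorname{Perm}(P)/Z_{BP})\le N\sqrt s\,(6+\frac12\ln\frac1s)$. The square root cannot be improved.

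## 1. Introduction

The permanent of a non-negative matrix is the partition function of the weighted perfect matchings of a bipartite graph. Its exact evaluation is #P-hard [2], although a randomized polynomial approximation scheme exists [3]. BP supplies a much cheaper deterministic estimate $Z_{BP}$, and Watanabe and Chertkov [1] asked what this estimate leaves out. They wrote the ratio $z=\operatorname{Perm}(P)/Z_{BP}$ as the signed loop series of [4], as a second permanent, and as the mean of a random Ihara determinant. They also found a threshold temperature below which the beliefs freeze on one matching.

The range of $z$ has since been determined. Vontobel [6] proved that the Bethe free energy is convex. Gurvits [8] deduced $z\ge1$ from Schrijver's inequality [7]. Anari and Rezaei [9] proved $z\le2^{N/2}$, and Dong and Jain [10] sharpened this to $2^{2N/\gamma}$ for girth $\gamma$. Better deterministic approximations appear in [11, 12, 13]. Ng and Vontobel [14] gave an exact formula for the ratio of the permanent to its double-cover approximation, as an average over two Gibbs samples. Here we represent $z$ itself as the mean of a random variable that is generated from the BP solution and is never below one.

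**Our results.**

(i) Section 5 shows that the loop series is an eigenfunction of an explicit differential operator (theorem 3). The eigenvalue is a difference of dimensions. It is $0$ for the Bethe approximation of a model without hard constraints, and $-1$ for a permanent with connected support.

(ii) Section 6 contains the main result, the exact formula of the abstract (theorem 5). It holds separately for each matching, and on both sides of the threshold. Schrijver's inequality is not used, and follows because $\Theta,\ell\ge0$. Theorem 7 treats other models with a tight linear relaxation and a strongly concave entropy.

(iii) Section 7 bounds the whole loop series by its simple cycles, for all beliefs below one (theorem 8). An example shows that the bound is optimal up to its logarithm.

The formula in (ii) is an identity. We prove no bound on its variance or on the cost of simulating it.

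Several ideas come from earlier work. The zeta function is modelled on the Hessian formula of Watanabe and Fukumizu [15]. Shrinking a Gibbs measure by Gaussian tilts is Eldan's stochastic localization [16]. Face dimensions also enter the matching entropy bound of [17]. The first half of lemma 9 adapts an identity of Niazadeh, Paes Leme and Schneider [18].

## 2. Background (I): Bethe free energy and the loop series

Assume $\operatorname{Perm}(P)>0$. Write $P^\sigma=\prod_{e\in\sigma}P_e$ for a perfect matching $\sigma$ of the support graph. The BP estimate is
$$\ln Z_{BP}=\max_\beta\Big[\sum_e\beta_e\ln P_e+H(\beta)\Big],\qquad H(\beta)=\sum_e\big[(1-\beta_e)\ln(1-\beta_e)-\beta_e\ln\beta_e\big],\tag{1}$$
where $\beta$ runs over the doubly stochastic matrices supported on that graph.

By Birkhoff's theorem, deleting the edges that lie in no perfect matching changes neither $\operatorname{Perm}(P)$ nor $Z_{BP}$. We call the remaining connected components *blocks*. Both quantities factorize over blocks. A block is a single edge, a cycle, or *branched*, meaning that all degrees are at least two and some degree is at least three.

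Beliefs on a block are *interior* if $0<\beta_e<1$ on all its edges. For such beliefs put
$$\nu_\sigma(\beta)=\frac{\prod_{e\in\sigma}\beta_e}{\prod_{e\notin\sigma}(1-\beta_e)},\qquad z(\beta)=\sum_\sigma\nu_\sigma(\beta)=\frac{\operatorname{Perm}\big(\beta_e(1-\beta_e)\big)}{\prod_e(1-\beta_e)}.\tag{2}$$
It is shown in [1] that $z(\beta)$ is the loop series, a signed sum over subgraphs without vertices of degree one. Its terms on simple cycles are positive:
$$r_C=\prod_{e\in C}\frac{\beta_e}{1-\beta_e},\qquad S(\beta)=\sum_{C\text{ simple cycle}}r_C .$$

## 3. Blocks on either side of the threshold

We need the threshold behaviour and the convexity studied in [1, 6] in the following form.

A *frozen set* is a set $R$ of rows, matched to columns that we label by the same indices, together with a non-negative $R\times R$ matrix $Q$ with zero diagonal and row sums at most one. For a permutation $\sigma$ of $R$ put $Q^\sigma=\prod_{i:\sigma(i)\ne i}Q_{i\sigma(i)}$. A single edge is a frozen set with $Q=0$.

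**Lemma 1.** *Let $\beta$ maximize (1) on a block. Either $\beta$ is interior and $P^\sigma/Z_{BP}=\nu_\sigma(\beta)$ for all $\sigma$, or $\beta$ is a perfect matching and the block is a frozen set with $P^\sigma/Z_{BP}=Q^\sigma$ for all $\sigma$.*

**Proof.** We may assume that the block is not an edge. Call a vertex frozen if it meets an edge with $\beta_e=1$. Let $b$ be interior. Along $\beta+t(b-\beta)$ the objective changes by $a\,t\ln(1/t)+O(t)$, where
$$a=\sum_{\beta_e=0}b_e-\sum_{\beta_e=1}(1-b_e).$$
This is the total $b$-mass of the edges with $\beta_e=0$ whose row is not frozen. By maximality there are no such edges, and the same holds for columns. So no edge joins a frozen vertex to an unfrozen one. By connectedness, $\beta$ is interior or a perfect matching.

In the interior case, stationarity gives
$$\sum_e(\sigma_e-\beta_e)\ln P_e=\sum_e(\sigma_e-\beta_e)\ln[\beta_e(1-\beta_e)].$$
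Subtracting $H(\beta)$ from both sides proves the claim.

Otherwise label the columns so that $\beta=I$. Then $Z_{BP}=\prod_iP_{ii}$. Put $A_{ij}=P_{ij}/P_{ii}$ for $i\ne j$, and $A_{ii}=0$. This matrix is irreducible, since the block is connected and every edge lies in a perfect matching. Let $Au=\lambda u$ with $u>0$, and put $Q_{ij}=A_{ij}u_j/u_i$. Then $P^\sigma/Z_{BP}=Q^\sigma$, and $Q$ has row sums $\lambda$.

Let $\pi$ be the stationary law of $Q/\lambda$, and $\xi_{ij}=\pi_iQ_{ij}/\lambda$. Along $I+t(\xi-\operatorname{diag}\pi)$, the objective has right derivative
$$\sum_{i\ne j}\xi_{ij}\ln\frac{A_{ij}\pi_i}{\xi_{ij}}=\ln\lambda$$
at $t=0$. Hence $\lambda\le1$. ∎

At $\lambda=1$ one recovers the critical-temperature equation of [1].

**Lemma 2.** *On a branched block, $-\nabla^2H$ is positive definite at every interior point, on the space of edge vectors that sum to zero at each vertex.*

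**Proof.** Put $\rho(b)=(1-2b)/(b(1-b))$. The quadratic form is $\frac12\sum_vq_v$, where $q_v=\sum_{e\ni v}\rho(\beta_e)x_e^2$. At a vertex of degree two, $q_v=0$.

Let $v$ have degree at least three. If all its beliefs are at most $1/2$, at most one equals $1/2$. Then $q_v$ is positive definite on zero-sum vectors.

Otherwise let $\beta_1>1/2$ and $b=1-\beta_1$, so that $\rho(\beta_1)=-\rho(b)$. The function $1/(y\rho(y))$ increases strictly on $(0,1/2)$, so $\sum_{k\ge2}1/\rho(\beta_k)<1/\rho(b)$. By Cauchy–Schwarz, $\rho(b)x_1^2<\sum_{k\ge2}\rho(\beta_k)x_k^2$ unless $x$ vanishes at $v$.

Thus the form is non-negative, and a null vector vanishes at every vertex of degree at least three. The zero-sum condition propagates this through the vertices of degree two. ∎

## 4. Background (II): Region-based free energies

The differential equation is easiest to prove in the generality of [5]. There are finitely many regions $R$, each with a finite set of states and a real counting number $c_R$. A belief vector $\tau$ consists of one probability distribution per region. We index its coordinates by $k$, and write $c_k=c_R$ when $k$ is a state of $R$.

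Affine consistency conditions cut out a polytope $\Lambda$ of beliefs. Its $0/1$ points $x$ are the *configurations*. Put
$$Z=\sum_xe^{\theta\cdot x},\qquad H(\tau)=-\sum_kc_k\tau_k\ln\tau_k,\qquad \ln Z_c=\max_{\tau\in\Lambda}[\theta\cdot\tau+H(\tau)].$$

Fix a face $F$ of $\Lambda$, and discard the coordinates that vanish identically on $F$. Let $n_R$ states of region $R$ remain. For $\tau$ in the relative interior $F^\circ$ and a configuration $x\in F$, define
$$\nu_x(\tau)=\prod_k\tau_k^{c_kx_k},\qquad z(\tau)=\sum_{x\in F}\nu_x(\tau).$$
Since $\sum_kc_k(x_k-\tau_k)=0$, we have
$$\ln\nu_x(\tau)=-H(\tau)-\nabla H(\tau)\cdot(x-\tau).\tag{3}$$
At a maximizer in $\Lambda^\circ$ this gives $\nu_x=e^{\theta\cdot x}/Z_c$, and hence $z=Z/Z_c$.

Let $g=-\nabla^2H$ in affine coordinates on $F$. Where $g$ is invertible, with inverse $(g^{ab})$, define
$$\zeta(\tau)^{-1}=|\det g|\prod_k\tau_k^{c_k},\qquad \mathcal Lf=\sum_{a,b}g^{ab}\big(\partial_a\partial_bf+\partial_a\ln\zeta\;\partial_bf\big).\tag{4}$$
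For the Bethe approximation of a binary pairwise model without hard constraints, $\zeta$ is the absolute value of the multivariate Ihara zeta function, up to a constant [15]. We use only the definition (4). Finally put
$$\chi(F)=\dim F-\sum_Rc_R(n_R-1).$$

## 5. Loop series as an eigenfunction

**Theorem 3.** *At every point of $F^\circ$ where $g$ is invertible,*
$$\mathcal L\nu_x=-\chi(F)\,\nu_x$$
*for each configuration $x\in F$. Consequently $\mathcal Lz=-\chi(F)\,z$.*

**Proof.** Let the columns of $B$ be a basis of the tangent space of $F$, and let $D=\operatorname{diag}(c_k/\tau_k)$. Then $g=B^{\mathsf T}DB$. Put $K=Bg^{-1}B^{\mathsf T}$.

We have $KDv=v$ for every tangent vector $v$, and $\operatorname{tr}(KD)=\dim F$. The vector $D\tau=(c_k)$ is orthogonal to the tangent space, so $KD\tau=0$. Since $\nabla\ln\nu_x=Dx$, it follows that
$$K\nabla\ln\nu_x=x-\tau .$$
Using $x_k^2=x_k$, the second-order part of $\mathcal L\nu_x/\nu_x$ equals
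$$(Dx)\cdot(x-\tau)-\sum_k\frac{c_kx_kK_{kk}}{\tau_k^2}=\sum_kx_k\Big(\frac{c_k}{\tau_k}-\frac{c_kK_{kk}}{\tau_k^2}\Big)-\sum_Rc_R .$$
Differentiating the determinant in (4) gives
$$\partial_k\ln\zeta=\frac{c_kK_{kk}}{\tau_k^2}-\frac{c_k}{\tau_k}.$$
The first-order part, $(x-\tau)\cdot\nabla\ln\zeta$, therefore equals
$$-\sum_kx_k\Big(\frac{c_k}{\tau_k}-\frac{c_kK_{kk}}{\tau_k^2}\Big)-\dim F+\sum_Rc_Rn_R .$$
The terms containing $x$ cancel, and the rest is $-\chi(F)$. ∎

**Example 1 (factor graphs).** The Bethe approximation gives each factor the counting number $1$, and each variable of degree $d$ the number $1-d$. Without hard constraints, counting the independent marginalization conditions gives $\chi(\Lambda)=0$. So the loop series of [4] is $\mathcal L$-harmonic. By the strong maximum principle, it has no local extremum at a point with positive definite Hessian, unless it is locally constant.

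**Example 2 (the permanent).** On a block $(V,E)$ other than an edge, give each row and each column the counting number $1$, and each edge the number $-1$. This reproduces (1) and (2), and
$$\zeta^{-1}=\det g\,\prod_e\frac{\beta_e}{1-\beta_e},\qquad \chi=(|E|-|V|+1)-(|E|-|V|)=1 .$$
By lemma 2, $\mathcal L$ is elliptic on every branched block, and $\mathcal Lz=-z$ there.

## 6. Loop series as an expectation

### 6.1. Running to the boundary

Suppose $\dim F>0$ and $g$ is positive definite on $F^\circ$. Then $\mathcal L$ generates the diffusion
$$d\tau=K\nabla\ln\zeta\,dt+\sqrt{2K}\,dW,\tag{5}$$
where $W$ is a standard Brownian motion. Its coefficients are smooth on $F^\circ$ and are obtained from one matrix inversion.

Let $t_m$ be the first time that some coordinate is at most $1/m$. It is almost surely finite, by uniform ellipticity on compact subsets of $F^\circ$. The *lifetime* is $t_F=\lim_mt_m$.

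**Lemma 4.** *Suppose in addition that every vertex of $F$ is a configuration. Then, for each configuration $x\in F$, the limit below exists almost surely and*
$$\nu_x(\tau(0))=\mathbb E\lim_{m\to\infty}e^{\chi(F)t_m}\,\nu_x(\tau(t_m)).$$
*If $\chi(F)>0$, then $t_F<\infty$ almost surely.*

**Proof.** The entropy is concave on $F$ and vanishes at configurations, so (3) gives $\nu_x\le1$. Write $\tau$ as a convex combination of configurations and average (3). This gives
$$z(\tau)\ge e^{-H(\tau)}\ge\delta:=e^{-\max_FH}>0.$$

Write $\chi=\chi(F)$. By theorem 3 and Itô's formula, $e^{\chi(t\wedge t_m)}\nu_x(\tau(t\wedge t_m))$ is a martingale. If $\chi\le0$, it is bounded by one.

If $\chi>0$, summing over $x$ gives $\delta\,\mathbb Ee^{\chi(t\wedge t_m)}\le z(\tau(0))$. By monotone convergence $\mathbb Ee^{\chi t_F}<\infty$, and the martingale is dominated by $e^{\chi t_F}$.

In both cases $e^{\chi t_m}\nu_x(\tau(t_m))$ is a dominated martingale in $m$. It converges almost surely and in $L^1$. ∎

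### 6.2. The process and the exact formula

Apply lemma 1 to each block of $P$. This gives a list of frozen sets and of blocks with interior beliefs. We process the items independently by three rules. The output is a spanning subgraph $\Gamma$ and a time $\Theta$, initially zero.

1. **Cycle.** A cycle with interior beliefs is placed in $\Gamma$.

2. **Frozen set.** Each row $i\in R$ independently points to $j$ with probability $Q_{ij}$, and nowhere with the remaining probability. Place all edges $(i,i)$ in $\Gamma$. Also place the edge $(i,j)$ in $\Gamma$ whenever the arrow $i\to j$ lies on a directed cycle of this random map.

3. **Branched block.** Run (5) from the current beliefs, and add its lifetime to $\Theta$. At the times $t_m$ record the beliefs and the ratios $\beta_{ij}/(1-\beta_{ik})$, $j\ne k$. These numbers lie in $[0,1]$. Take the lexicographically least limit point of the records, and call its belief part $\beta^\circ$. Replace the block by the following items:
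   - The rows in which $\beta^\circ$ has an entry $1$ form a frozen set $R$. Labelling these entries $(i,i)$, its matrix $Q_{ij}$ is the limiting value of $\beta_{ij}/(1-\beta_{ii})$, for distinct $i,j\in R$.
   - Each connected component of $\{e:0<\beta^\circ_e<1\}$ is a block with interior beliefs $\beta^\circ$.

In rule 3 the lifetime is finite by lemma 4. Some entry of $\beta^\circ$ vanishes, so the new blocks have fewer edges and the process terminates. The final graph $\Gamma$ is a vertex-disjoint union of single edges and even cycles. Let $\ell$ be the number of these cycles.

**Theorem 5.** *For every non-negative matrix $P$ with positive permanent and every perfect matching $\sigma$,*
$$P^\sigma=Z_{BP}\;\mathbb E\big[e^{\Theta}\,\mathbf 1\{\sigma\subseteq\Gamma\}\big].\tag{6}$$
*Consequently*
$$\operatorname{Perm}(P)=Z_{BP}\;\mathbb E\big[e^{\Theta}\,2^{\ell}\big].\tag{7}$$

**Proof.** The graph $\Gamma$ has exactly $2^\ell$ perfect matchings, so (7) follows by summing (6). By lemma 1 and independence, it suffices to consider a single item. We must show that the expectation in (6) is $Q^\sigma$ for a frozen set, and $\nu_\sigma(\beta)$ for a block with interior beliefs.

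For a frozen set, $\sigma\subseteq\Gamma$ holds exactly when every row $i$ with $\sigma(i)\ne i$ points to $\sigma(i)$. This event has probability $Q^\sigma$.

On a cycle the beliefs alternate between $b$ and $1-b$. So $\nu_\sigma=1$ for both matchings, as required.

For a branched block we use induction on the number of edges. Lemma 4 with $\chi=1$ gives
$$\nu_\sigma(\beta)=\mathbb E\big[e^{t_F}\lim_m\nu_\sigma(\beta(t_m))\big].\tag{8}$$
The limit exists, so we may evaluate it along a subsequence on which the records converge to the chosen limit point. Write $\nu_\sigma$ as a product over rows,
$$\nu_\sigma(\beta)=\prod_i\frac{\beta_{i\sigma(i)}}{\prod_{j\ne\sigma(i)}(1-\beta_{ij})}.$$

For $i\in R$, the factor tends to $1$ if $\sigma(i)=i$. Otherwise it tends to the limit of $\beta_{i\sigma(i)}/(1-\beta_{ii})$, which is at most one.

For $i\notin R$, all entries of row $i$ of $\beta^\circ$ are below one. The factor therefore tends to its value at $\beta^\circ$, which is zero if $\beta^\circ_{i\sigma(i)}=0$.

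So the limit vanishes unless $\sigma$ matches every row outside $R$ along an edge of a new block. In that case $\sigma$ restricts to a perfect matching of each new block $G'$ and to a permutation of $R$, and
$$\lim_m\nu_\sigma(\beta(t_m))=Q^{\sigma|_R}\prod_{G'}\nu_{\sigma|_{G'}}(\beta^\circ|_{G'}).$$
By induction and independence, this is the conditional expectation of $e^{\Theta-t_F}\mathbf 1\{\sigma\subseteq\Gamma\}$ given the first diffusion. If $\sigma$ does not restrict in this way, it cannot lie in $\Gamma$, and that conditional expectation is also zero. Substitution in (8) completes the proof. ∎

**Corollary 6.** *Under the same assumptions,*
$$\ln\frac{\operatorname{Perm}(P)}{Z_{BP}}\ \ge\ \mathbb E\Theta+(\ln2)\,\mathbb E\ell\ \ge\ 0 .$$
*A uniformly chosen perfect matching $\hat\sigma$ of $\Gamma$ satisfies $\Pr(\hat\sigma=\sigma)\le P^\sigma/Z_{BP}$ for every $\sigma$. Reweighting by $e^\Theta2^\ell$ turns its law exactly into the Gibbs law $P^\sigma/\operatorname{Perm}(P)$.*

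**Proof.** Apply Jensen's inequality to (7). The other claims follow from (6), since $\Pr(\hat\sigma=\sigma\mid\Gamma,\Theta)=2^{-\ell}\mathbf 1\{\sigma\subseteq\Gamma\}$. ∎

BP thus omits a factor $e$ for each unit of time that a branched block survives, and a factor $2$ for each surviving loop. Below the threshold only the loops contribute.

### 6.3. Other free energies

Return to the setting of section 4. Start (5) at the maximizer. At the end of each lifetime, restart from the lexicographically least limit point of $\tau(t_m)$, in the smallest face containing it. Stop at a vertex.

**Theorem 7.** *Suppose that every vertex of $\Lambda$ is a configuration. Suppose also that, for some $\varepsilon>0$, the entropy with counting numbers $c_R-\varepsilon$ is concave on $\Lambda$. Then*
$$Z=Z_c\;\mathbb E\exp\Big(\sum_F\chi(F)\,t_F\Big),$$
*where the sum runs over the visited faces of positive dimension, and $0\cdot\infty=0$.*

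**Proof.** The entropy is a concave function plus $\varepsilon$ times the sum of the Shannon entropies of the regions. Hence $g$ is positive definite on every face. The maximizer lies in $\Lambda^\circ$, because the Shannon terms have infinite inward slope at the boundary.

Applying (3) with the numbers $c_R-\varepsilon$ gives $\nu_x(\tau)\le\prod_k\tau_k^{\varepsilon x_k}$. So at a boundary point, $\nu_x$ tends to zero if $x$ is outside the smallest face containing that point. Otherwise it tends to the corresponding function $\nu_x$ of that face. Apply lemma 4 and induction on the dimension, using $z=1$ at a vertex. ∎

For example, take only the rows of a doubly stochastic matrix $\beta$ as regions, with $c_R=1$ and $\theta=\ln\beta$. Then $Z_c=1$, and
$$\operatorname{Perm}(\beta)=\mathbb E\exp\Big(-\int(N-\kappa_t)\,dt\Big),$$
where $\kappa_t$ is the number of connected components of the current support.

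## 7. New upper bound from simple loops

In this section $\beta$ is any doubly stochastic $N\times N$ matrix with all entries below one. Entries may be arbitrarily close to one.

**Theorem 8.** *If $S(\beta)\le sN$ with $0<s\le1/4$, then*
$$\ln z(\beta)\le N\sqrt s\,\Big(6+\tfrac12\ln\frac1s\Big).$$
*Conversely, for even $N$ and $6/N\le s\le3/16$, some such $\beta$ has $S(\beta)\le sN$ and $\ln z(\beta)\ge N\sqrt s/14$.*

A *pair* $(\sigma,\varphi)$ consists of two maps from rows to columns, with $\sigma$ injective and $\varphi(i)\ne\sigma(i)$ for all $i$. Draw an arrow $i\to i'$ when $\varphi(i)=\sigma(i')$, and let $n(\sigma,\varphi)$ be the number of directed cycles.

Let $b$ be a row-stochastic matrix, possibly rectangular, with entries below one and column deficits $m_j=1-\sum_ib_{ij}\ge0$. Give each pair the weight
$$u_b(\sigma,\varphi)=\frac{\prod_ib_{i\sigma(i)}b_{i\varphi(i)}\;\prod_{j\text{ unmatched}}m_j}{\prod_{i,j}(1-b_{ij})}.$$
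For $b=\beta$, summing over $\varphi$ gives $\nu_\sigma(\beta)$, so the total weight is $z(\beta)$.

**Lemma 9.** *Let $\beta'$ be a non-negative square matrix with all row and column sums in $(0,1)$. Extend it to a row-stochastic matrix $b$ by giving each row $i$ a private column $i^*$. Then the pairs with $n(\sigma,\varphi)=0$ have total weight $W\le1$.*

**Proof.** *Step 1: marginals.* Following [18], we show that an acyclic pair drawn proportionally to $u_b$ satisfies $\Pr(\sigma(i)=j)=b_{ij}$.

Fix $\sigma$. Let each row own its matched column, and let an extra node $0$ own the unmatched columns. Put $b_{0j}=m_j$. For each node $i$ and each column $j$ that it does not own, draw an arc of weight $b_{ij}$ from $i$ to the owner of $j$. Acyclic choices of $\varphi$ are the spanning trees directed towards $0$.

Each row $i$ has in-weight and out-weight $1-b_{i\sigma(i)}$, so every node is balanced. By the matrix-tree theorem, the total weight of directed spanning trees does not depend on the root. We move the root to a given row $i$.

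Now sum over all $\sigma$ with $\sigma(i)=j$. Regard each other row as an edge joining its two columns. These edges form a forest on the columns, and each tree is directed towards $j$ or towards an unmatched column. Node $0$ chooses a column in the tree of $j$. Mark that column and all unmatched columns.

We obtain a forest with one edge for each row other than $i$, and one mark in each tree. Conversely, any such marked forest and any $j$ determine all the choices: root the tree of $j$ at $j$, and root the other trees at their marks. Apart from the factor $b_{ij}$, the weight depends only on the marked forest. Hence $\Pr(\sigma(i)=j)$ is proportional to $b_{ij}$, and so equal to it. In particular, column $j$ is unmatched with probability $m_j$.

*Step 2: monotonicity.* Replace $\beta'$ by $t\beta'$, with $0<t\le1$. Write $W=\sum_\sigma v_\sigma a_\sigma$, where
$$v_\sigma=\frac{\prod_{e\in\sigma}b_e(1-b_e)\prod_{j\text{ unmatched}}m_j}{\prod_e(1-b_e)}.$$
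Here $a_\sigma$ is the probability of having no cycle when the rows independently choose $\varphi(i)=j\ne\sigma(i)$ with probability $b_{ij}/(1-b_{i\sigma(i)})$. By step 1,
$$\frac1W\sum_\sigma\dot v_\sigma a_\sigma=\sum_eb_e\Big(\frac{\dot b_e}{b_e}-\frac{\dot b_e}{1-b_e}\Big)+\sum_j\dot m_j+\sum_e\frac{\dot b_e}{1-b_e}=2\sum_e\dot b_e+\sum_j\dot m_j=0 .$$

Each $a_\sigma$ is non-increasing in $t$. Indeed, a row matched to its private column lies on no cycle. For any other row, the probability of each ordinary column increases with $t$, at the expense of the private column, which creates no arrow. Therefore $\dot W\le0$.

Let $\sigma_0$ match every row to its private column. As $t\to0$, we have $v_{\sigma_0}a_{\sigma_0}\to1$, and step 1 gives $\Pr(\sigma=\sigma_0)\to1$. Hence $W\to1$, and so $W\le1$ at $t=1$. ∎

**Proof of theorem 8.** *Cutting the cycles.* Fix $0<\eta\le1/2$ and apply lemma 9 to $\beta'_e=\beta_e-\eta\beta_e(1-\beta_e)$. Then
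$$\beta_e\le\frac{\beta'_e}{1-\eta},\qquad \prod_e\frac{1-\beta'_e}{1-\beta_e}\le e^{\eta N},\qquad \frac\eta2\sum_{j:\,\beta_{ij}\le1/2}\beta_{ij}\le b_{ii^*}.\tag{9}$$

Exchanging $\sigma$ and $\varphi$ on the rows of one cycle preserves $u_\beta$ and the row sets of all cycles. The pairs therefore fall into classes of size $2^n$. Call the least row of each cycle its root. Since $\beta_{i\sigma(i)}+\beta_{i\varphi(i)}\le1$, each class contains a pair with $\beta_{i\varphi(i)}\le1/2$ at every root.

In such a pair, redirect $\varphi(i)$ to $i^*$ at each root. The result is acyclic, and it determines the original pair except for the redirected values. Summing over these values and using (9), we obtain
$$\sum_{\sigma,\varphi}u_\beta(\sigma,\varphi)\Big(\frac\eta4\Big)^{n(\sigma,\varphi)}\le(1-\eta)^{-2N}e^{\eta N}\,W\le e^{4\eta N}.$$
Let $\bar n$ be the mean of $n$ under $u_\beta/z$. Jensen's inequality gives
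$$\ln z\le4\eta N+\bar n\ln(4/\eta).\tag{10}$$

*Counting the cycles.* Put $w_e=\beta_e(1-\beta_e)$. For a simple cycle $C$, let $y_C$ be the permanent of $w$ with the vertices of $C$ removed, divided by $\operatorname{Perm}(w)$. Then
$$\bar n=\sum_C2y_C\prod_{e\in C}\beta_e .$$
Two independent matchings with weights $w$ have $C$ as a component of their union with probability $q_C=2y_C^2\prod_{e\in C}w_e$. Their union has at most $N/2$ cycles, so $\sum_Cq_C\le N/2$. By Cauchy–Schwarz,
$$\bar n=\sum_C\sqrt{2r_Cq_C}\le\sqrt{SN}\le N\sqrt s.$$
Taking $\eta=\sqrt s$ in (10) proves the upper bound.

*Sharpness.* Let $N=2k$ and $\epsilon=\sqrt{s/3}$, so that $k^{-1/2}\le\epsilon\le1/4$. Index rows and columns by $(l,a)\in\mathbb Z_k\times\{1,2\}$, and call $l$ the layer. Put $1-\epsilon$ on the diagonal. Put $\epsilon/2$ between each row of layer $l$ and each column of layer $l+1$.

The $2^k$ matchings that move one row in every layer have total weight $[(1-\epsilon)/(1-\epsilon/2)^3]^k$ in (2). Hence
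$$\ln z\ge k(\epsilon/2-\epsilon^2)\ge N\epsilon/8\ge N\sqrt s/14 .$$

To bound $S$, consider the non-backtracking walk that steps from an edge $e$ to a following edge $f$ with probability $\beta_f/(1-\beta_e)$. Started on a fixed orientation of $e$, it traces a cycle $C\ni e$ with probability $r_C$. Thus $\sum_{C\ni e}r_C\le1$. The cycles through the two diagonal edges of layer $0$ therefore contribute at most $2$.

Any other cycle uses both diagonal edges in each of $j\ge0$ consecutive layers, and no other diagonal edge. Put $y=\epsilon/(2-\epsilon)\le\epsilon$. For $j=0$ there are $k$ cycles, each of weight $y^4$. For $j\ge1$ there are at most $k\,2^{j+1}$ cycles, each of weight at most $4^{-j}y^2$. Therefore $S\le2+3k\epsilon^2\le sN$. ∎

**Remark.** Take a $d$-regular bipartite graph of girth $\gamma$, with $d\ge3$ and $\beta_e=1/d$. A non-backtracking walk of $\gamma/2$ steps is determined by its first and last directed edges. So the cycles of any one length through an edge have total weight at most $x=(d-1)^{-\gamma/2}$. Together with $\sum_{C\ni e}r_C\le1$, this gives $S\le Nd\,x\,(2+\ln(1/x))$. For fixed $d$ and large $\gamma$, theorem 8 yields
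$$\ln z=O\big(N\gamma^{3/2}(d-1)^{-\gamma/4}\big).$$
The bound of [10], which is optimal for arbitrary weights, is of order $N/\gamma$.

## 8. Path forward

Four questions remain open here.

1. For which matrices does $e^\Theta2^\ell$ have polynomially bounded relative variance?
2. Does $\ln z\ge c\,S$ hold for all beliefs, with an absolute constant $c>0$?
3. Can the logarithm in theorem 8 be removed?
4. Theorem 3 also covers matchings in non-bipartite graphs, whose local polytopes have fractional vertices. What is the analogue of theorem 5 there?
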